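\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\Gate}{\mathcal G}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The price of never looking back -- Memory lower bounds for forward-only
optimization with many outputs and finite-precision weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ensemble Kalman method of Haber, Lucka and Ruthotto minimizes $\D(F(\theta))$ using
evaluations of the forward operator $F$ and gradients of the loss $\D$, and it can be
accelerated by storing old evaluations. We ask how much any use of storage can achieve.
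We consider a linear operator $F:\R^n\to\R^m$, a general smooth convex loss accessed through
values and gradients, weights of $b$ bits each, and many outputs, $m\ge n^2b$.
We prove that every randomized method with $S$ bits of memory needs
\[
\Omega\Big(n+\frac{n\log(1/\eps)}{1+S/(mn)}\Big)
\]
forward evaluations to reach accuracy $\eps\in[2^{-n},2^{-32}]$. This holds for objectives of
condition number four, with exact outputs, and with exponentially many free evaluations of the
loss. Thus a bounded number of bits per entry of the Jacobian gains at most a constant factor
over the plain ensemble iteration. When $m\le2^n$ and there is room for a few vectors of
accuracy $\eps$, we match the bound up to a constant for $S=O(mn)$ and for $S$ above a multiple
of $mn\log m$. For methods that evaluate the loss only at outputs of $F$, we also obtain a
polynomial gap at constant accuracy. With $mn$ bits and a large condition number
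$\kappa\le(n/\log n)^{3/7}$ they need $\Omega(n\kappa^{1/3})$ evaluations, whereas $n+o(n)$
suffice with $O(mn\log m)$ bits and weights of $O(\log m)$ bits.
\end{abstract}

\section{Introduction}

Many learning and inverse problems ask for the minimizer of $\phi(\theta)=\D(F(\theta))$, where
$F:\R^n\to\R^m$ is an expensive forward operator and $\D$ is a cheap loss. Computing
$\nabla\phi$ by back propagation requires an adjoint of $F$ and access to its intermediate
states. Ensemble Kalman filter (EnKF) methods need neither~\cite{SS17,KS19}.

Haber, Lucka and Ruthotto~\cite{HLR18} proposed an EnKF that draws new particles in every
iteration and combines their outputs with the exact gradient of the loss. They point out two
advantages. The method saves memory, and it sees more than a black-box method does, since it
receives all $m$ outputs and $\nabla\D$. A second version keeps the most recent evaluations and
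converges faster in their experiments.

These two advantages compete. If $F$ is linear, then $n$ evaluations reveal its Jacobian, and no
further ones are needed. However, a method meant to save memory cannot keep an $m\times n$
matrix. When $m\gg n$, one might hope to obtain most of the benefit from a much smaller object,
such as a Hessian, a sketch, or a window of old evaluations.

In this paper, we show that this hope fails in the worst case. We take $F$ to be linear, so that
stored evaluations never become outdated. The loss is convex and is accessed through values and
gradients. We assume that the weights passed to $F$ have $b$ bits each and that $m\ge n^2b$.
With $O(mn)$ bits of memory, every randomized method then needs $\Omega(n\log(1/\eps))$
evaluations on a well-conditioned problem, for $2^{-n}\le\eps\le2^{-32}$. The first algorithm
of~\cite{HLR18}, run with a constant step size, already achieves this count. More memory can
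reduce the cost at most in proportion to the number of bits per entry of the Jacobian. For
methods that, like those of~\cite{HLR18}, evaluate the loss only at outputs of $F$, we show that
on ill-conditioned problems a logarithmic factor in memory is worth a polynomial factor in
evaluations.

Earlier lower bounds for linear problems without the transpose~\cite{DEM26,HHT26,CEMMU26} allow
unlimited memory and therefore cannot exceed $n$. Larger bounds are known for methods that see
only the scalar $\phi(\theta)$~\cite{Dorn26}, but they do not apply to the richer information
used by the EnKF. To our knowledge, ours are the first bounds for this information and a linear
operator that grow faster than $n$. The main idea is that a short sequence of weight vectors
carries far fewer bits than a loss gradient does. Many different loss gradients must therefore
lead to the same forward evaluations, and the memory has to serve all of them.

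Sec.~\ref{sec:model} defines the methods and problems under study. Sec.~\ref{sec:lower} proves
the main lower bound and relates it to earlier work. Sec.~\ref{sec:ext} gives matching methods
and treats ill-conditioned objectives. Sec.~\ref{sec:ex} works out two examples, and
Sec.~\ref{sec:conc} discusses the limits of the results.

\section{Forward-only methods with bounded memory}
\label{sec:model}

The iteration of~\cite{HLR18} has the form
\begin{equation}\label{enkf}
\bar\theta_{j+1}=\bar\theta_j-\mu_j\,\Omega H_j^{-1}Q^\top\nabla\D(F(\bar\theta_j)).
\end{equation}
The columns of $\Omega$ are random perturbations, those of $Q$ are the resulting changes in $F$,
and $H_j$ is the identity or a regularized version of $Q^\top Q$. The columns are either renewed
in every iteration or kept for several iterations.

We allow a much larger class. A \emph{forward-only method} with memory $S$ and word length
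$b\ge1$ fixes a set $\X\subset\R^n$ of at most $2^{nb}$ representable weight vectors. It has a
state in $\{0,1\}^S$ with a fixed initial value, and it has free access to a random seed and a
step counter. In each step, these three determine one of the following actions.
\begin{itemize}
\item A \emph{forward call} at $\theta\in\X$ returns $t=F(\theta)$, $\D(t)$ and $\nabla\D(t)$.
\item A \emph{loss call} at any $t\in\R^m$ returns $\D(t)$ and $\nabla\D(t)$.
\item The method stops and outputs some $\hat\theta\in\R^n$.
\end{itemize}
The answers are exact. The next state is an arbitrary function of the seed, the counter, the old
state and the answer, and all maps are Borel. The method may make $T$ forward calls and $2^n$
steps in total. A run that would exceed either budget is aborted and fails. Finite-precision
implementations of~\eqref{enkf}, including line searches and Gauss--Newton updates, belong to
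this class and make no loss calls.

Throughout, logarithms have base two, $\|\cdot\|$ is the Euclidean or spectral norm, and $c$ and
$C$ denote sufficiently small and sufficiently large absolute constants. We use three
assumptions.
\begin{itemize}
\item[A1:] The objective $\phi$ is $(2/\kappa)$-strongly convex, its gradient is $2$-Lipschitz,
and its minimizer satisfies $\|\theta^*\|\le1$.
\item[A2:] $F(\theta)=A\theta$ with $\|A\|\le2$. The loss $\D$ is convex, its gradient is
$m$-Lipschitz, and $\|\nabla\D(0)\|\le m$.
\item[A3:] $n\ge C$ and $m\ge Cnb$.
\end{itemize}
Let $\mathcal P_\kappa$ be the class of problems satisfying A1 and A2. A method \emph{solves
$\mathcal P_\kappa$ to accuracy $\eps$} if, on each of its problems,
$\|\hat\theta-\theta^*\|\le\eps$ with probability at least $1/2$. Our lower bounds are stated in
terms of
\[
\nu=\min\Big\{n,\frac{m}{nb}\Big\},
\]
which equals $n$ when $m\ge n^2b$.

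\section{The lower bound and comparison to existing results}
\label{sec:lower}

We first show that a single product with the transposed Jacobian is expensive, even after
arbitrary preprocessing. We then build a loss that forces a method to compute many such products
in succession.

\subsection{The cost of one gradient}

Let $G\in\R^{p\times n}$ and $g\in\R^p$ have independent standard normal entries, and put
$u(g)=G^\top g/\sqrt{pn}$. A \emph{predictor} is a deterministic procedure that receives $g$ and
a message $M(G)$ with at most $2^s$ possible values. It adaptively queries at most $n/2$ vectors
$x$ and sees the products $Gx$. For each message, its sequence of queries must lie in a fixed
collection of at most $2^{p/100}$ sequences. Finally it outputs a list of at most $2^n$ vectors.

We will use that, for a standard normal $z\in\R^d$ and any $z_0\in\R^d$ and $w>0$,
\begin{equation}\label{ball}
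\Prob(\|z-z_0\|\le w\sqrt d)\le(2w)^d .
\end{equation}
Indeed, the density is at most $(2\pi)^{-d/2}$, and the unit ball has volume at most
$(2\pi e/d)^{d/2}$.

\begin{lemma}\label{lem:one}
Let $p\ge n\ge C$, $0<\alpha\le2^{-16}$ and $s\le\frac1{16}pn\log(1/\alpha)$. The list contains a
vector within distance $\alpha$ of $u(g)$ with probability at most $1/20$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the law of $g$ and put $\beta=1/64$. A \emph{label} $\lambda=(M,X)$ consists of a
message and one of its admissible query sequences, written as a matrix. Let $E_\lambda$ be the
set of $g$ for which the predictor, given $M$ and answered with the columns of $GX$, asks exactly
$X$. We define this set whether or not $M=M(G)$. Both $E_\lambda$ and the lists produced on it
depend on $G$ only through $GX$. Let $E_\lambda^+\subset E_\lambda$ consist of those $g$ whose
list comes within $\alpha$ of $u(g)$. Call $\lambda$ \emph{good for $G$} if
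\begin{equation}\label{good}
\gamma(E_\lambda)\ge\beta2^{-p/100}\qquad\text{and}\qquad
\gamma(E_\lambda^+)\ge\beta\,\gamma(E_\lambda).
\end{equation}
The sets $E_\lambda$ with $M=M(G)$ partition $\R^p$. Hence, if no label is good for $G$, the
probability of success given $G$ is at most $2\beta$.

Fix $\lambda$ and put $r=\lceil p/2\rceil$. When the first condition in~\eqref{good} holds, draw
$g^1,\dots,g^r$ independently from $\gamma(\cdot\mid E_\lambda)$. Their law depends on $G$ only
through $GX$. Let $\mathcal B$ be the event that these vectors are drawn and that, for all
$i\le r$,
\[
g^i\in E_\lambda^+\qquad\text{and}\qquad
\operatorname{dist}\big(g^i,\operatorname{span}(g^1,\dots,g^{i-1})\big)\ge\sqrt p/8 .
\]
The span has codimension at least $p/2$. By~\eqref{ball} with $w=1/4$, the distance condition
fails on a set of $\gamma$-measure at most $2^{-p/2}$. Its conditional measure in $E_\lambda$ is
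at most $2^{-p/2+p/100}/\beta\le\beta/2$. If $\lambda$ is good, each draw therefore meets both
conditions with probability at least $\beta/2=2^{-7}$, and so
\[
\Prob(\mathcal B)\ge2^{-7r}\,\Prob(\lambda\text{ is good}).
\]

For an upper bound, let $\Pi$ be the orthogonal projection onto the orthogonal complement of the
columns of $X$. Its rank is at least $n/2$, and $G\Pi$ is independent of $(GX,g^1,\dots,g^r)$.
Condition on the latter variables, which fixes all $r$ lists, and suppose that the distance
conditions hold. Given also $\Pi u(g^1),\dots,\Pi u(g^{i-1})$, the vector $\Pi u(g^i)$ is an
isotropic Gaussian in the range of $\Pi$, with variance at least $1/(64n)$ per coordinate.
By~\eqref{ball} with $w=12\alpha$, it lies within $\alpha$ of the projection of the $i$-th list
with probability at most $2^n(24\alpha)^{n/2}=(96\alpha)^{n/2}$. Thus
$\Prob(\mathcal B)\le(96\alpha)^{nr/2}$, and
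\[
\Prob(\lambda\text{ is good})\le(192\alpha)^{nr/2}\le\alpha^{nr/4}\le\alpha^{np/8}.
\]
There are at most $2^{s+p/100}$ labels, so some label is good with probability at most
$2^{p/100}\alpha^{np/16}\le\beta$. The total probability of success is at most $3\beta<1/20$.
\end{proof}

\subsection{From one gradient to many}
\label{sec:gates}

Both of our constructions use the same operator. Let $p=m-n$ and $K\le n$. Draw $G$ and
$g_1,\dots,g_K$ independently as above, and set
\begin{equation}\label{op}
A=\frac1{\sqrt2}\begin{pmatrix}I\\G/\sqrt p\end{pmatrix},\qquad
y_j=\sqrt{\frac2n}\begin{pmatrix}0\\g_j\end{pmatrix},\qquad u_j=A^\top y_j=u(g_j).
\end{equation}
The loss will reveal $y_j$, which is independent of $A$, while progress will require $u_j$. We
write $x(t)=\sqrt2\,(t_1,\dots,t_n)^\top$, so that $x(A\theta)=\theta$.

The singular values of a $d\times d'$ standard normal matrix with $d\ge d'$ lie within
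$\sqrt{d'}+w$ of $\sqrt d$, except with probability $2e^{-w^2/2}$~\cite{DS01}. Under A3, it
follows that the event
\begin{equation}\label{reg}
\Reg:\qquad\|G^\top G/p-I\|\le\tfrac1{10},\qquad
\|u_j\|\le\tfrac32\ \text{ and }\ \|y_j\|^2\le4m/n\quad(j\le K)
\end{equation}
has probability $1-o(1)$ as $n\to\infty$.

Suppose that for $j=1,\dots,J$, where $J\le K$, we have a differentiable \emph{truncated loss}
$\D_j$ and a \emph{gate} $\Gate_j\subset\R^m$, both determined by $G,g_1,\dots,g_j$. The
\emph{point} of an action is $A\theta$ for a forward call, $t$ for a loss call, and $A\hat\theta$
for an output. The \emph{staged run} of a method starts at level $j=1$. Whenever the method
chooses an action, we first increase $j$ for as long as its point lies in $\Gate_j$. If the level
reaches $J+1$, the run ends and is called \emph{complete}. Otherwise the action is carried out,
with $\D_j$ as the loss. By construction,
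\begin{itemize}
\item[(I)] the actions carried out at levels below $i$, and the state and counter on entering
level $i$, are determined by the seed and $G,g_1,\dots,g_{i-1}$.
\end{itemize}

We call the gates \emph{$(\alpha,s_0)$-decodable} on an event $\Reg'$ if for each $j$ there is a
hint of at most $s_0$ bits, determined by $G,g_1,\dots,g_{j-1}$, with two properties. First,
$\D_j$ is determined by the hint, by $g_1,\dots,g_j$, and by the products of $G$ with at most
$n/4$ vectors specified by the hint. Second, the hint specifies a map $\hat u:\R^n\to\R^n$ such
that, on $\Reg'$,
\[
\|\hat u(x(t))-u_j\|\le\alpha\qquad\text{for all }t\in\Gate_j .
\]
Put $k=\lfloor\min\{n/4,\,p/(100nb)\}\rfloor$. Under A3 we have $k\ge c\nu$.

\begin{lemma}\label{lem:many}
Assume A3. Let the gates be $(\alpha,s_0)$-decodable on $\Reg'$, where $\alpha\le2^{-16}$ and
\begin{equation}\label{budget}
S+n+1+s_0\le\tfrac1{16}pn\log(1/\alpha).
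\end{equation}
If $T\le kJ/2$, then the probability that $\Reg'$ holds and the staged run is complete is at most
$1/10$. For $J=1$, the term $S$ may be omitted from~\eqref{budget}.
\end{lemma}

\begin{proof}
Call level $j$ \emph{cheap} if it is entered and then left after at most $k$ forward calls have
been answered at that level. Fix the seed and $g_1,\dots,g_{j-1}$. We build a predictor for
$g=g_j$. Its message consists of the hint and of the state and counter on entering level $j$,
with a special symbol if that never happens. By (I), this is a function of $G$ with at most
$2^{S+n+1+s_0}$ values. For $j=1$ the state is fixed and need not be sent.

The predictor first queries the vectors specified by the hint, after which it knows $\D_j$. It
then simulates the method with loss $\D_j$ until the method stops, runs out of steps, or chooses
its $(k+1)$-st forward call. It lists $\hat u(x(t))$ for the point $t$ of every action chosen,
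including the last one. This needs no further query, because $x(A\theta)=\theta$. After padding
to exactly $k$ queries from $\X$, there are at most $n/2$ queries in all, and at most
$2^{nbk}\le2^{p/100}$ query sequences per message.

If level $j$ is cheap, the simulation reaches the action at which that level is left. Its point
lies in $\Gate_j$, so on $\Reg'$ the predictor succeeds. Lemma~\ref{lem:one} gives
$\Prob(\Reg'\text{ holds and level $j$ is cheap})\le1/20$. A complete run with $T\le kJ/2$ has at
least $J/2$ cheap levels, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Lower bound for well-conditioned problems}
\label{sec:well}

Fix a $C^\infty$ function $h$ with $0\le h''\le2$ such that $h(w)=0$ for $w\le0$ and
$h(w)=w-\frac12$ for $w\ge1$. Then
\begin{equation}\label{h}
0\le h'\le1,\qquad\max\{0,w-\tfrac12\}\le h(w)\le\max\{0,w\}.
\end{equation}
Let $\eta=1/100$, $0<\rho\le2^{-32}$, $R_j=\rho^{j-1}$ and $1\le K\le n/200$. Starting from a
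quadratic, we move the minimizer $K$ times, each time by a change confined to a much smaller
ball.

\paragraph{Centers.}
Put $H=A^\top A$ and $\theta_j^*=\eta\sum_{i\le j}R_iH^{-1}u_i$. Let $\mathcal N$ be a
$\rho^2$-net of the unit ball of $\R^n$ with at most $(3/\rho^2)^n$ points. Set $a_0=0$, and let
$a_j$ be the point of $a_{j-1}+R_j\mathcal N$ closest to $\theta_j^*$, with ties broken in a
fixed order. All estimates below are made on $\Reg$, where $\|H-I\|\le1/20$. By induction,
\begin{equation}\label{centers}
\|\theta_j^*-a_{j-1}\|\le(2\eta+\rho)R_j,\qquad\|\theta_j^*-a_j\|\le\rho R_{j+1},
\end{equation}
and hence $\|A(a_j-a_{j-1})\|\le R_j/10$. The local coordinates $z_j(t)=(t-Aa_{j-1})/R_j$,
defined for $j\le K+1$, therefore satisfy
\begin{equation}\label{nested}
\|z_j(t)\|\ge1\quad\Longrightarrow\quad\|z_{j+1}(t)\|\ge5\|z_j(t)\| .
\end{equation}

\paragraph{The loss.}
Let $q(z)=4h(\|z\|-1)$ and $B_i(z)=h\big(3-y_i^\top z-q(z)\big)$. Define
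\[
\D_j(t)=\tfrac12\|t\|^2+\eta\sum_{i\le j}R_i^2B_i(z_i(t)),\qquad\D=\D_K,\qquad
\Gate_j=\{t:\|z_{j+1}(t)\|<5\}.
\]
Suppose that
\begin{equation}\label{cone}
|y_i^\top z|\le2\|z\| .
\end{equation}
If $\|z\|\le1$, the argument of $h$ in $B_i$ is at least $1$, and $B_i(z)=\frac52-y_i^\top z$. If
$\|z\|\ge5$, the argument is at most $9-2\|z\|<0$, and $B_i$ vanishes near $z$.
Condition~\eqref{cone} holds on the whole range of $A$, because $y_i^\top Av=u_i^\top v$.

We now check that the problem lies in $\mathcal P_4$. We have $\|\nabla q\|\le4$ and
\[
\nabla^2B_i=h''\,(y_i+\nabla q)(y_i+\nabla q)^\top-h'\,\nabla^2q,\qquad
0\preceq\nabla^2q(z)\preceq\frac{16}{\|z\|}\mathbf 1_{\|z\|>1}\,I .
\]
By~\eqref{nested}, the negative terms have total norm at most
$16(1+\frac15+\frac1{25}+\cdots)=20$. Hence, on all of $\R^m$,
\[
\tfrac45I\preceq\nabla^2\D\preceq\big(1+2\eta K(2\sqrt{m/n}+4)^2\big)I\preceq mI .
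\]
Also $\|\nabla\D(0)\|\le\eta\sum_iR_i(\|y_i\|+4)\le m$. On the range of $A$, the factor $h''$ in
$\nabla^2B_i$ vanishes unless $1<\|z_i\|<5$. By~\eqref{nested}, this leaves at most one index
$i$. Since $\|A^\top(y_i+\nabla q)\|\le6$, we obtain
\[
\tfrac12I\preceq\tfrac45H\preceq\nabla^2\phi\preceq H+72\eta I\preceq2I .
\]
If $\|\theta-\theta_K^*\|\le\rho^K$, then $\|z_{K+1}(A\theta)\|<5$ by~\eqref{centers}, and so
$\|z_j(A\theta)\|<1$ for all $j\le K$ by~\eqref{nested}. For such $\theta$, the point $A\theta$
lies in every gate, and
$\phi(\theta)=\frac12\theta^\top H\theta-\eta\sum_iR_iu_i^\top\theta+\text{const}$. In
particular $\theta^*=\theta_K^*$, which has norm at most one.

\paragraph{Decoding.}
The hint for level $j$ lists $a_1,\dots,a_{j-1}$ and the matrix $\hat H$ closest to $H$ in a
$\rho$-net of $\{H':\|H'-I\|\le1\}$ with at most $(3/\rho)^{n^2}$ points. It has at most
$s_0=2n^2\log(1/\rho)$ bits. Together with $g_1,\dots,g_j$ and $Ga_1,\dots,Ga_{j-1}$, it
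determines $\D_j$. For $t\in\Gate_j$ we have $\|x(t)-a_j\|\le5\sqrt2\rho R_j$, so~\eqref{centers}
gives
\[
\|x(t)-a_{j-1}-\eta R_jH^{-1}u_j\|\le9\rho R_j .
\]
The map $\hat u(x)=\hat H(x-a_{j-1})/(\eta R_j)$ thus has error at most
$1000\rho\le\sqrt\rho$. The gates are therefore $(\sqrt\rho,s_0)$-decodable on $\Reg$, and it
remains to choose $\rho$ and $K$.

\begin{theorem}\label{thm:main}
Assume A3 and $2^{-n}\le\eps\le2^{-32}$. Every forward-only method with memory $S$ and word
length $b$ that solves $\mathcal P_4$ to accuracy $\eps$ has
\[
T\ge c\,\nu\Big(1+\frac{\log(1/\eps)}{1+S/(mn)}\Big).
\]
\end{theorem}

\begin{proof}
Consider any $\rho$ and $K$ as above such that $\rho^K\ge\eps$ and Lemma~\ref{lem:many} applies
with $J=K$ and $\alpha=\sqrt\rho$. We claim that $T>kK/2$.

Let $t$ be the point of an action carried out in the staged run at a level $j<i$. By (I), the
vector $z=z_i(t)$ is determined without $g_i$. Conditionally, $y_i^\top z$ is a centered Gaussian
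of variance at most $2\|z\|^2/n$, so~\eqref{cone} fails with probability at most $2e^{-n}$. A
union bound over all $i$ and all steps shows that it never fails, except with probability
$2K2^ne^{-n}=o(1)$.

Suppose that it never fails and that $\Reg$ holds. An action carried out at level $j$ has
$t\notin\Gate_j$, so $\|z_i(t)\|\ge5$ for all $i>j$. Hence $\D=\D_j$ near $t$. The true run
therefore agrees with the staged run until the latter ends. An $\eps$-accurate output has its
point in every gate, so success of the true run implies that the staged run is complete. If
$T\le kK/2$, Lemma~\ref{lem:many} bounds the probability of success, conditional on $\Reg$, by
$1/10+o(1)<1/2$. Every problem arising on $\Reg$ lies in $\mathcal P_4$, which proves the claim.

We apply the claim twice. First take $K=1$ and $\rho=2^{-32}$. Then~\eqref{budget} holds without
the term $S$, by A3, and we obtain $T>k/2$. Next take
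\[
\log(1/\rho)=200\Big(1+\frac S{mn}\Big),\qquad
K=\Big\lfloor\frac{\log(1/\eps)}{\log(1/\rho)}\Big\rfloor\le\frac n{200},
\]
provided that $K\ge1$. The right side of~\eqref{budget} is at least $mn\log(1/\rho)/64$. One half
of this exceeds $S+n+1$, and the other half exceeds $s_0$ by A3. Altogether
$T>\frac k2\max\{1,K\}$, which gives the stated bound.
\end{proof}

\subsection{Comparison to other results}

The plain iteration~\eqref{enkf} attains the bound for small memory. Take $H_j=I$, a single
perturbation uniform on $\{\pm\sigma\}^n$, and $\mu_j=1/(2n\sigma^2)$. On $\mathcal P_4$, the
error $e_j=\bar\theta_j-\theta^*$ satisfies, in exact arithmetic,
\[
\Ex\big[\|e_{j+1}\|^2\mid e_j\big]
=\|e_j\|^2-\frac1ne_j^\top\nabla\phi(\bar\theta_j)+\frac1{4n}\|\nabla\phi(\bar\theta_j)\|^2
\le\Big(1-\frac1{4n}\Big)\|e_j\|^2 .
\]
Here we used $\|\nabla\phi\|^2\le2e_j^\top\nabla\phi$ and
$e_j^\top\nabla\phi\ge\frac12\|e_j\|^2$. This is the usual estimate for random
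directions~\cite{NS17}, and it gives $O(n\log(1/\eps))$ evaluations. By Theorem~\ref{thm:main},
when $m\ge n^2b$, no use of $O(mn)$ bits improves this count by more than a constant factor.

Derezi\'nski, Epperly and Meyer~\cite{DEM26} show that solving an orthogonal linear system
without the transpose takes $\Omega(n)$ products. The first term of Theorem~\ref{thm:main} is the
analogue of their bound, and the second term is our contribution. For scalar values of $\phi$,
Dorn et al.~\cite{Dorn26} prove $\Omega(n\log(1/\eps))$ for well-conditioned problems and
$\Omega(n\min\{n,\sqrt\kappa\})$ for ill-conditioned ones. Their first bound also uses nested
perturbations of a quadratic. Neither bound holds for our oracle with unlimited memory. In our
construction the method sees the full loss gradient, and we extend the perturbations so that the
loss stays convex on all of $\R^m$.

Memory--query tradeoffs are known for nonsmooth convex optimization with a subgradient
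oracle~\cite{MSSV22,CP23,MNS26} and for feasibility problems~\cite{YB26}. There the critical
amount of memory is about $n^2$. Our objectives are easy for gradient descent, and the critical
amount is $mn$. Treating a snapshot of the memory as the message in a game, as in
Lemma~\ref{lem:many}, follows Marsden et al.~\cite{MSSV22} and Chen and Peng~\cite{CP23}.
Grouping inputs by their query sequence, as in Lemma~\ref{lem:one}, is in the spirit of the
richness method for data structures~\cite{MNSW98}. Related bounds for matrix--vector products
with stored advice and access to single entries appear in~\cite{CKL18}.

\section{Matching methods and extensions}
\label{sec:ext}

\subsection{Storing the Jacobian in low precision}

Theorem~\ref{thm:main} leaves room for a gain proportional to $S/(mn)$. Algorithm~\ref{alg}
obtains it by storing every column of the Jacobian coarsely and correcting with an occasional
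accurate gradient. This is iterative refinement, with an anchored gradient of the kind used in
variance reduction~\cite{JZ13}.

\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Inputs:} Precision $\zeta\le(40m)^{-2}$ and accuracy $\eps$. Set $\theta=0$.
\STATE Evaluate $F$ at the $n$ unit vectors and store $\hat A$ with $\|\hat A-A\|\le\zeta$.
\FOR{$\lceil2\log(2/\eps)/\log(1/\zeta)\rceil$ rounds}
\STATE[1] Set $\theta_0=\theta$. Store $t_0=F(\theta_0)$ and $d_0=\nabla\D(t_0)$.
\STATE[2] Compute $v_0=A^\top d_0$ entry by entry, using $n$ forward calls.
\STATE[3] Repeat $\lceil C\log(1/\zeta)\rceil$ times, using one loss call each time:
\[
\theta\leftarrow\theta-\tfrac12\Big(v_0+\hat A^\top\big[\nabla\D(t_0+\hat A(\theta-\theta_0))-d_0\big]\Big).
\]
\ENDFOR
\STATE \textbf{Output:} $\theta$.
\end{algorithmic}
\caption{Forward-only refinement with a low-precision Jacobian\label{alg}}
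\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $C\le n\le m\le2^n$, $2^{-n}\le\eps\le1/2$, $b\ge C\log(m/\eps)$ and
$S\ge Cm\log(m/\eps)$. A deterministic forward-only method solves $\mathcal P_4$ to accuracy
$\eps$ with $T=O(n\log(1/\eps))$. If also $S\ge Cmn\log m$, then one can achieve
\[
T=O\Big(n+\frac{n\log(1/\eps)}{S/(mn)}\Big).
\]
\end{theorem}

\begin{proof}
We first ignore the rounding of vectors. Steps 1 and 2 compute $\nabla\phi(\theta_0)$ with $n+1$
forward calls and do not use $\hat A$. By A1, the map $\theta\mapsto\theta-\frac12\nabla\phi$
reduces the distance to $\theta^*$ by the factor $3/4$. This proves the first claim.

By A2, the direction used in step 3 differs from $\nabla\phi(\theta)$ by at most
\[
\|\hat A\|\,m\zeta\|\theta-\theta_0\|+\zeta m\|A\|\,\|\theta-\theta_0\|
\le5m\zeta\|\theta-\theta_0\| .
\]
Write $e=\|\theta-\theta^*\|$ and $e_0=\|\theta_0-\theta^*\|$. One inner step replaces $e$ by at
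most $\frac34e+\frac52m\zeta(e+e_0)\le\frac78e+\frac52m\zeta e_0$. At the end of the round,
$e\le(\frac12\sqrt\zeta+20m\zeta)e_0\le\sqrt\zeta\,e_0$. The output therefore has error at most
$\eps/2$. Rounding the entries of $A$ to multiples of $\zeta/m$ gives a suitable $\hat A$ in at
most $2mn\log(1/\zeta)$ bits. The second claim follows by choosing
\[
\log(1/\zeta)=\min\{S/(4mn),\ 2\log(40m/\eps)\}.
\]

Both methods keep $O(1)$ vectors, each of norm $O(m)$. Round their entries to a dyadic grid of
width about $\eps/m^3$, which takes $O(\log(m/\eps))$ bits per entry. This changes each update by
$O(\eps/m)$. Because the inner steps and the rounds contract by constant factors, the final error
grows by $O(\eps/m)\le\eps/2$. The number of steps is $O(n\log(m/\eps))\le2^n$.
\end{proof}

When the hypotheses of both theorems hold and $m\ge n^2b$, they determine the optimal $T$ up to a
constant factor for $S=O(mn)$ and for $S\ge Cmn\log m$. In between, they differ by a factor of at
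most $O(\log m)$.

\subsection{A polynomial gap at constant accuracy}

The gap between small and large memory in Theorem~\ref{thm:main} is a factor $\log(1/\eps)$. We
now obtain a power of $n$ at constant accuracy, for methods that make no loss calls. We combine
Nemirovski's chain of affine functions~\cite{Nem94} with a wall that hides the chain from points
far from the span of the directions revealed so far. Such walls were introduced by Bubeck et
al.~\cite{BJLLS19} and used for memory bounds in~\cite{MNS26}. We need an explicit version with a
Lipschitz gradient.

Put $\Gamma=2^{37}$ and let $C\le\kappa\le(n/\log n)^{3/7}$. Let $K$ be the largest multiple of
four with $202\Gamma^2K^3\le\kappa$, and set
\[
\delta=\frac1{12\Gamma^2K^3},\qquad\tau=\frac\delta{\sqrt K},\qquad R=\delta^{-1/2}.
\]
Then $K\ge c\kappa^{1/3}$, $6/\delta\le n$ and $\tau^2n\ge12\log n$. We use~\eqref{op} and write
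$U=[u_1,\dots,u_K]$ and $Y=[y_1,\dots,y_K]$. Given $Z=[g_1,\dots,g_K]$, the matrix $\sqrt n\,U$
has the law of an $n\times K$ standard normal matrix multiplied by $(Z^\top Z/p)^{1/2}$. The
singular value bound of Sec.~\ref{sec:gates}, applied to both factors with
$w=\delta\sqrt n/20$, shows that
\[
\Reg'=\Reg\cap\{\|U^\top U-I\|\le\delta\}
\]
has probability $1-o(1)$. All estimates below are made on $\Reg'$.

For $x\in\R^n$ and $\xi\in\R^K$, let $\jp x=(1+\|x\|^2)^{1/2}$ and
$\psi_i=(\xi_i-\tau\jp x)_+$. The wall and the chain are
\begin{gather*}
W_j=\tfrac12\|x\|^2-\tfrac{1-4\delta}2\sum_{i\le j}\psi_i^2,\qquad N_j=\frac{8V_j}{\Gamma K},\\
\text{where}\qquad\ell_i=\Gamma(K-i)-\xi_i,\qquad V_1=\ell_1,\qquad
V_j=V_{j-1}+h(\ell_j-V_{j-1}).
\end{gather*}
By~\eqref{h}, $V_j$ is nondecreasing in $j$, and $\ell_j-\frac12\le V_j\le\max_{i\le j}\ell_i$.
Define
\[
\Phi_j(x,\xi)=3\delta\|x\|^2+W_j+h(N_j-W_j),\qquad\D_j(t)=\Phi_j(x(t),Y^\top t),\qquad
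\phi(\theta)=\D_K(A\theta).
\]
We write $W=W_K$ and $N=N_K$. At $t=A\theta$ we have $x=\theta$ and $\xi=U^\top x$, and we make
this substitution unless stated otherwise.

\paragraph{The wall.}
Let $\xi_-$ be the negative part of $\xi$. From $\psi_i\le(\xi_i)_+$ and
$\|U^\top U-I\|\le\delta$ we get
\begin{align}
2W&\ge\|x\|^2-(1-4\delta)\big(\|\xi\|^2-\|\xi_-\|^2\big)
\ge3\delta\|x\|^2+\tfrac12\|\xi_-\|^2,\label{w1}\\
2W_j&\ge\|x\|^2-(1-\delta)\sum_{i\le j}\xi_i^2
\ge\Big\|x-\sum_{i\le j}\xi_iu_i\Big\|^2.\label{w2}
\end{align}
By~\eqref{w1}, $N\le8+8\|\xi_-\|/(\Gamma K)\le8+\sqrt W/3$. Consequently,
\begin{equation}\label{w3}
W>9\ \Longrightarrow\ N<W,\qquad\qquad W\le9\ \Longrightarrow\ \|x\|^2\le6/\delta .
\end{equation}

\paragraph{The objective.}
The gradient of $W$ is locally Lipschitz. With $v_i=u_i-\tau x/\jp x$, its Hessian is, almost
everywhere,
\[
\nabla^2W=I-(1-4\delta)\sum_{i:\psi_i>0}v_iv_i^\top
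+(1-4\delta)\,\tau\Big(\sum_i\psi_i\Big)\nabla^2\jp x .
\]
The matrix $[v_1,\dots,v_K]$ has norm at most $1+2\delta$, and $(1-4\delta)(1+2\delta)^2\le1$.
The last term lies between $0$ and $2\delta I$, because $\sum_i\psi_i\le2\sqrt K\|x\|$ and
$0\preceq\nabla^2\jp x\preceq I/\jp x$. Hence $0\preceq\nabla^2W\preceq2I$. Since $W\ge0$, this
implies $\|\nabla W\|^2\le4W$.

Each $\nabla V_j$ is a convex combination of the vectors $-u_i$, and induction gives
$0\preceq\nabla^2V_j\preceq9jI$. Thus $\|\nabla N\|\le1$ and $0\preceq\nabla^2N\preceq I$. Now
\[
\nabla^2\phi=6\delta I+(1-h')\nabla^2W+h'\nabla^2N
+h''\,(\nabla N-\nabla W)(\nabla N-\nabla W)^\top .
\]
Where $h''\ne0$, we have $W\le9$ by~\eqref{w3}, and so $\|\nabla N-\nabla W\|\le7$. It follows
that $6\delta I\preceq\nabla^2\phi\preceq101I$. The condition number is at most
$101/(6\delta)\le\kappa$.

To locate the minimizer, let $\xi_i^\circ=\Gamma(K-i)$, so that
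$\|\xi^\circ\|^2\le1/(12\delta)$. At $x=U\xi^\circ$ we have $\jp x\le2\|\xi^\circ\|$,
$\|\xi-\xi^\circ\|\le\delta\|\xi^\circ\|$ and $\|\psi-\xi^\circ\|\le3\delta\|\xi^\circ\|$. Hence
\[
2W\le\big(1+\delta-(1-4\delta)(1-3\delta)^2\big)\|\xi^\circ\|^2\le11\delta\|\xi^\circ\|^2\le1 .
\]
At the same point $N\le\frac12$ and $3\delta\|x\|^2\le\frac12$, so $\min\phi\le1$ by~\eqref{h}.
On the other hand, $\phi\ge3\delta\|x\|^2$ and $\phi\ge N-\frac12$ everywhere. At the minimizer
we therefore have $\ell_i\le\frac3{16}\Gamma K+\frac12\le\Gamma K/5$ for all $i$, and
\begin{equation}\label{far}
\|\theta^*\|\le R,\qquad u_i^\top\theta^*\ge\Gamma K/20\quad\text{for }i\le3K/4 .
\end{equation}

\paragraph{A convex loss.}
The function $\D_K$ need not be convex on $\R^m$. We replace it by a convex function with the
same values and gradients on the range of $A$, which a method without loss calls cannot tell
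apart from $\D_K$. We use the following extension theorem~\cite{ALM18}. Let $E\subset\R^m$,
$f:E\to\R$ and $d:E\to\R^m$ satisfy
\begin{equation}\label{ext}
f(t')\ge f(t)+d(t)^\top(t'-t)+\frac1{2L}\|d(t')-d(t)\|^2\qquad(t,t'\in E).
\end{equation}
Then there is a convex function on $\R^m$ with $L$-Lipschitz gradient whose values and gradients
on $E$ are $f$ and $d$.

Take $E$ to be the range of $A$, $f=\D_K$ and $d=\nabla\D_K$. Along $\xi=U^\top x$, the partial
gradients
\[
\partial_xW=x+(1-4\delta)\tau\Big(\sum_i\psi_i\Big)\frac x{\jp x},\qquad
\partial_\xi W=-(1-4\delta)\psi,\qquad\partial_\xi N
\]
are $O(1)$-Lipschitz in $x$ and have norm $O(\jp x)$. The factor $h'(N-W)$ is $14$-Lipschitz, and
by~\eqref{w3} it vanishes for $\|x\|^2>6/\delta$. So the full gradient of $\Phi_K$ is
$O(\delta^{-1/2})$-Lipschitz along $\xi=U^\top x$. Since $\|Y\|^2\le4Km/n$, the map
$\theta\mapsto d(A\theta)$ is $\Lambda$-Lipschitz with $\Lambda^2=O(Km/(n\delta))$. As $\phi$ is
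$6\delta$-strongly convex, \eqref{ext} holds with
\[
L=\frac{\Lambda^2}{6\delta}=O\Big(\frac m{\tau^2n}\Big)\le m .
\]
Let $\D$ be the extension. It satisfies $\|\nabla\D(0)\|=O(1+\|Y\|)\le m$. Therefore the rescaled
loss $t\mapsto2\D(Rt)/(101R^2)$ gives a problem in $\mathcal P_\kappa$, with minimizer
$\theta^*/R$.

\paragraph{Decoding.}
For $j\le J=K/2$, define
\[
\Gate_j=\{Ax:\ W_j\le9\text{ and }\xi_j>\Gamma/2\}.
\]
The loss $\D_j$ depends only on $g_1,\dots,g_j$. The hint lists approximations $\hat u_i$ of
$u_i$ for $i<j$, taken from an $n^{-2}$-net of the ball of radius $3/2$. It has
$O(Kn\log n)\le n^2$ bits. On $\Gate_j$ we have $W\le W_j\le9$, so $\|x\|\le\sqrt n$
by~\eqref{w3}. By~\eqref{w2}, the vector $x'=x-\sum_{i<j}\hat u_i\hat u_i^\top x$ satisfies
\[
\|x'-\xi_ju_j\|\le\sqrt{18}+3Kn^{-3/2}\le5 .
\]
Thus $\hat u(x)=x'/\|x'\|$, taken to be zero if $x'=0$, has error at most
$10/(\xi_j\|u_j\|)+\delta\le22/\Gamma\le2^{-32}$. The gates are $(2^{-32},n^2)$-decodable on
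$\Reg'$.

\begin{theorem}\label{thm:kappa}
Assume A3 and $C\le\kappa\le(n/\log n)^{3/7}$. Consider forward-only methods with word length $b$
that make no loss calls and solve $\mathcal P_\kappa$ to accuracy $1/200$. If $S\le mn$, then
every such method has
\[
T\ge c\,\nu\,\kappa^{1/3}.
\]
If $S\ge Cmn\log m$ and $b\ge C\log m$, then there is such a method with $T=n+O(\kappa)$.
\end{theorem}

\begin{proof}
For the lower bound, we may undo the rescaling and consider accuracy $R/200$ for the loss $\D$.
Suppose that $T\le kJ/2$. Let $Ax$ be the point of an action carried out in the staged run at a
level $j<i$. By (I), conditionally on the seed and $G,g_1,\dots,g_{i-1}$, the variable
$\xi_i=g_i^\top Gx/\sqrt{pn}$ is a centered Gaussian. Its variance is at most $1.1\|x\|^2/n$ when
$G$ satisfies~\eqref{reg}. The inequality
\begin{equation}\label{hidden}
|\xi_i|<\tau\jp x
\end{equation}
then fails with probability at most $2e^{-\tau^2n/3}\le2n^{-4}$. There are at most $T+1\le n^2$
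actions. With probability $1-o(1)$, therefore, $\Reg'$ holds and~\eqref{hidden} holds for all
such actions and indices. Assume this from now on.

Consider a call answered at level $j$. We show that $\Phi_K=\Phi_j$ in a neighborhood of
$(x,\xi)$ in $\R^{n+K}$. By~\eqref{hidden}, $W=W_j$ in a neighborhood. If $W>9$, then
$N_j\le N<W$ by~\eqref{w3}, and the terms involving $h$ vanish in both functions. If $W\le9$,
then $\xi_j\le\Gamma/2$, because the point is outside $\Gate_j$. Also $\tau\jp x\le1$
by~\eqref{w3}. For $i>j$ this gives
\[
\ell_i\le\Gamma(K-j-1)+1<\ell_j-\tfrac12\le V_j ,
\]
so $V_K=V_j$ in a neighborhood. In both cases the staged answer equals the true answer.

If the staged run stops without being complete, its output satisfies~\eqref{hidden} for all
$i>K/2$. If $\|\hat\theta\|>2R$, its error exceeds $R$ by~\eqref{far}. Otherwise
$|u_i^\top\hat\theta|\le1$ for these $i$, and~\eqref{far} gives
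\[
\|\hat\theta-\theta^*\|\ge\frac{\sqrt{K/4}\,(\Gamma K/20-1)}{1+\delta}
>\frac{\sqrt{12}\,\Gamma K^{3/2}}{200}=\frac R{200}.
\]
Success thus requires a complete staged run. Condition~\eqref{budget} holds, since
$mn+n+1+n^2\le2pn$ by A3. Lemma~\ref{lem:many} bounds the probability of success, conditional on
$\Reg'$, by $1/10+o(1)$. This is a contradiction, so $T>kK/4\ge c\nu\kappa^{1/3}$.

For the upper bound, use $n$ forward calls to store $\hat A$ with $\|\hat A-A\|\le m^{-3}$.
Starting from zero, iterate $\theta\leftarrow\theta-\frac12\hat A^\top\nabla\D(F(\theta))$,
rounding to a dyadic grid of width about $m^{-3}$. As long as $\|\theta\|\le3$, each step
multiplies the error by at most $1-1/\kappa$ and adds $O(m^{-2})$. Since $\kappa\le m$, the
iterates stay in this ball, and $O(\kappa)$ steps reach accuracy $1/200$.
\end{proof}

\section{Examples}
\label{sec:ex}

We illustrate the bounds with two choices of parameters, as $n\to\infty$.

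\begin{example}[High accuracy]
Let $m=n^4$, $\kappa=4$, $\eps=2^{-\sqrt n}$ and $b=C\sqrt n$. With back propagation, gradient
descent needs $O(\sqrt n)$ evaluations and $O(m\sqrt n)$ bits. Without it,
Theorems~\ref{thm:main} and~\ref{thm:upper} show that the optimal number of evaluations is
$\Theta(n^{3/2})$ throughout the range $Cm\sqrt n\le S\le mn$. For $S=mn^{1+a}$ with a fixed
$0<a\le1/2$, it is $\Theta(n^{3/2-a})$.
\end{example}

\begin{example}[Constant accuracy]
Let $m=n^3$, $\kappa=(n/\log n)^{3/7}$, $\eps=1/200$ and $b=C\log n$, and exclude loss calls. By
Theorem~\ref{thm:kappa}, $O(\log n)$ bits per entry of the Jacobian allow $n+o(n)$ evaluations.
With one bit per entry, $\Omega(n^{8/7}/\log^{1/7}n)$ evaluations are necessary.
\end{example}

\section{Conclusions}
\label{sec:conc}

We have bounded how far the storage of forward evaluations proposed in~\cite{HLR18} can be
pushed. For general convex losses, weights of $b$ bits and $m\ge n^2b$ outputs, the plain
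ensemble iteration has the optimal order of evaluations on well-conditioned problems, at the
accuracies of Theorem~\ref{thm:main}, until the memory exceeds a constant number of bits per
entry of the Jacobian. Beyond a logarithmic number of bits per entry, and under the hypotheses of
Theorem~\ref{thm:upper}, it is optimal to store the whole Jacobian coarsely and refine.

These are worst-case results with very large constants, and they make no prediction about the
experiments in~\cite{HLR18}. The hard losses are constructed for the purpose, so the theorems do
not cover a fixed, explicitly known loss such as least squares. The bounds weaken in proportion
to $m/(n^2b)$ when there are fewer outputs, and they say nothing about nearly square operators or
weights of unlimited precision. Finally, we have not shown that the exponent $1/3$ in
Theorem~\ref{thm:kappa} is optimal, nor that this theorem remains true when loss calls are free.

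\end{document}
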